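# LONG PERIODIC STEPS FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS: AN EXACT LINEAR TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the prescribed steps of the explicit Tikhonov method for the consistent split feasibility problem with multiple output sets may oscillate. Normalize the steps so that the classical bound is 2. Suppose that they are periodic, and that either the period is two or at most one step per period exceeds $4-2\sqrt2$. We prove that the method converges strongly, for all problems in Hilbert spaces and all vanishing nonsummable regularization parameters, if and only if it does so for scalar linear equations. The constant $4-2\sqrt2$ cannot be increased, even for period three in the plane. In particular, alternating steps may approach the Chebyshev pair $4\pm2\sqrt2$, whose mean is twice the classical bound. The convergence theorem also covers the regularized CQ method.

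**Keywords.** Chebyshev steps; CQ algorithm; Multiple output sets; Regularization; Split feasibility problem.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

## 1. INTRODUCTION

Let $T:H\to H_1$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H$ and $Q\subset H_1$ be closed and convex. The *split feasibility problem* of Censor and Elfving [5] asks for a point $u\in C$ with $Tu\in Q$. In 2010, Xu [15] studied the regularized form

$$u_{n+1}=P_C[(1-t_n\varepsilon_n)u_n-\varepsilon_nT^*(I-P_Q)Tu_n] \tag{1.1}$$

of Byrne's CQ algorithm [4]. His conditions on the parameters were relaxed by Yao et al. [16]. In these works the steps $\varepsilon_n$ stay below $2/\|T\|^2$.

In 2020, Reich et al. [11] considered the problem with *multiple output sets*. Given bounded linear operators $T_i:H\to H_i$ and closed convex sets $Q_i\subset H_i$, it reads

$$\text{find } u\in\Omega:=C\cap\bigcap_{i=1}^mT_i^{-1}(Q_i). \tag{1.2}$$

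We always assume that $\Omega\ne\emptyset$. In 2022, Reich and Tuyen [12] proposed the scheme

$$u_{n+1}=u_n-\varepsilon_n[F(u_n)+t_nU(u_n)],\qquad F=I-P_C+\sum_{i=1}^mT_i^*(I-P_{Q_i})T_i, \tag{1.3}$$

where $U:H\to H$ is Lipschitz and strongly monotone. Its intended limit is the unique $u^*\in\Omega$ such that

$$\langle U(u^*),z-u^*\rangle\ge0\quad\forall z\in\Omega. \tag{1.4}$$

Put $\gamma_F=1/(1+\sum_i\|T_i\|^2)$. In 2025, Tuyen [13] proved that $u_n\to u^*$ if the steps stay in a compact subinterval of $(0,2\gamma_F/(1+2t_n\gamma_F))$ and

$$t_n\in(0,1),\qquad t_n\to0,\qquad \sum_nt_n=\infty. \tag{1.5}$$

He does not require $\varepsilon_{n+1}-\varepsilon_n\to0$, and his experiments alternate between two step sizes. Once the steps may oscillate, it is no longer clear that each of them must be below $2\gamma_F$. *Which oscillating steps make (1.3) converge for every problem?*

Write $\varepsilon_n=\gamma_Fh_n$, and let $\{h_n\}$ repeat a block $\mathbf h=(h_1,\dots,h_N)$ of positive numbers. Scalar linear equations impose the *linear test*

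$$|p_{\mathbf h}(\xi)|<1\quad\forall\xi\in(0,1],\qquad\text{where } p_{\mathbf h}(\xi)=\prod_{i=1}^N(1-h_i\xi). \tag{1.6}$$

Set $h^*=4-2\sqrt2\approx1.1716$. We prove the following.

- i) If $N\le2$, or if at most one entry of $\mathbf h$ exceeds $h^*$, then (1.6) is necessary and sufficient for $u_n\to u^*$ for all problems (1.2), all $U$, all $u_0$, and all $\{t_n\}$ satisfying (1.5) (Theorem 3.2).
- ii) Sufficiency extends to (1.1), and to nonperiodic sequences built from a compact family of such blocks, each ending with its longest step (Theorem 3.1).
- iii) Statement i) fails if $h^*$ is replaced by any larger number (Theorem 4.1).

Long steps go back to Young [17], who used the reciprocal roots of Chebyshev polynomials for linear systems. For smooth convex minimization they were developed by Altschuler [1], Grimmer [7], and Altschuler and Parrilo [2]. Bok and Altschuler [3] treated projected and proximal steps, and Jeong and Hong [8] showed that the rate in [2] is optimal. Among Grimmer's periodic blocks are the pairs $(1.5,\beta)$ with $\beta<3$.

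Statement i) is beyond any theory valid for all smooth convex functions. In that class, alternating steps must have mean below $1+\sqrt2$, and a step following $k$ unit steps must be below $k+2$ (Example 5.2). For Problem (1.2) the exact limits turn out to be $4$ and, asymptotically, $3.59k$. The reason is that $F$ is the gradient of half the *square* of a convex function that vanishes on $\Omega$.

The closest precedents that we know for this linear behavior concern unrelaxed alternating projections. Luke, Teboulle and Thao [10, Lemma 5.1] showed that the ratio of consecutive step lengths is nondecreasing. Zamani and Glineur [18] found the exact worst-case residual, which equals the one for two lines. Long steps also occur in the adaptive rule of López et al. [9], but there they are computed from the iterates. Our way of combining inequalities along a trajectory is in the spirit of performance estimation [6].

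## 2. PRELIMINARIES

Let $H$ and $Y$ be real Hilbert spaces, and let $D\subset H$ be nonempty, closed, and convex. The metric projection satisfies

$$\langle x-P_Dx,z-P_Dx\rangle\le0\quad\forall z\in D. \tag{2.1}$$

Hence, if $y=P_D(x-w)$ and $z\in D$, then

$$\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2-2\langle w,y-z\rangle. \tag{2.2}$$

We treat (1.1) and (1.3) together. Let $A:H\to Y$ be linear with $\|A\|\le1$, let $K\subset Y$ be closed and convex, and suppose that $\Omega=D\cap A^{-1}(K)\ne\emptyset$. Put

$$R(x)=Ax-P_KAx,\qquad\rho(x)=\|R(x)\|,\qquad G(x)=A^*R(x).$$

These three maps are 1-Lipschitz. The function $\rho$ is convex, and thus weakly lower semicontinuous. We study the iteration

$$u_{n+1}=P_D\big(u_n-h_n[G(u_n)+t_nU(u_n)]\big). \tag{2.3}$$

Scheme (1.3) with $\varepsilon_n=\gamma_Fh_n$ is the case

$$D=H,\qquad Au=\sqrt{\gamma_F}\,(u,T_1u,\dots,T_mu),\qquad K=\sqrt{\gamma_F}\,(C\times Q_1\times\dots\times Q_m),$$

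with $\gamma_FU$ in place of $U$. Scheme (1.1) with $\varepsilon_n=h_n/\|T\|^2$ is the case $D=C$, $A=T/\|T\|$, $K=Q/\|T\|$, $U=I/\|T\|^2$.

**Lemma 2.1.** *For all $x,z\in H$, we have $\langle G(x),x-z\rangle\ge\rho(x)^2-\langle R(x),R(z)\rangle$.*

*Proof.* Write $A(x-z)=R(x)-R(z)+(P_KAx-P_KAz)$. Take the inner product with $R(x)$ and apply (2.1) to $K$. $\square$

**Lemma 2.2.** *Let $B=(I-A^*A)^{1/2}$. Then $\|A^*v+Bw\|^2\le\|v\|^2+\|w\|^2$ for all $v\in Y$ and $w\in H$.*

*Proof.* The map $(v,w)\mapsto A^*v+Bw$ is the adjoint of the isometry $x\mapsto(Ax,Bx)$. $\square$

**Lemma 2.3.** [14] *Let $a_j\ge0$ and $a_{j+1}\le(1-b_j)a_j+b_jc_j$, where $b_j\in(0,1)$, $\sum_jb_j=\infty$, and $\limsup_jc_j\le0$. Then $a_j\to0$.*

## 3. MAIN RESULTS

For $x\in D$, let the *slope* $s(x)$ be the least $s\ge0$ such that $\langle G(x),x-z\rangle\le s\|x-z\|$ for all $z\in D$. If $\nu$ is an outward normal to $D$ at $x$, then $s(x)\le\|G(x)+\nu\|$. In particular, $s(x)\le\rho(x)$.

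Define

$$E_h(x,y)=2h\rho(x)^2-2h\langle G(x),x-y\rangle+\|x-y\|^2.$$

If $y=P_D(x-h[G(x)+w])$ and $z\in\Omega$, then (2.2) and Lemma 2.1 give

$$\|y-z\|^2\le\|x-z\|^2-E_h(x,y)-2h\langle w,y-z\rangle. \tag{3.1}$$

The term $E_h$ can be negative when $h>2$. We will show that its sum over a block is nonnegative.

Consider first one unregularized step. Let $x\in D$ and $h>0$, and put

$$y=P_D(x-hG(x)),\qquad d=(x-y)/h,\qquad\pi=2\langle G(x),d\rangle-\|d\|^2.$$

By (2.1) and the definition of the slope, $\|d\|^2\le\langle G(x),d\rangle\le s(x)\|d\|$. Therefore

$$\langle G(x),d\rangle\le\pi\le s(x)^2\le\rho(x)^2,\qquad E_h(x,y)=2h\rho(x)^2-h^2\pi. \tag{3.2}$$

**Proposition 3.1.** *Let $r=\max\{h-1,0\}$.*

- i) *If $h\ge1$ and $a>0$, then*
$$\rho(y)^2\le r^2\rho(x)^2+h\Big(\frac a2-r\Big)\big(\rho(x)^2-\pi\big)+\frac h{2a}\big(\rho(y)^2-s(y)^2\big).$$
- ii) *Let $\lambda\ge0$, $q=1-h\lambda>0$, and $\kappa\le(q-r)/h$. Put $e=\pi-\lambda\rho(x)^2$ and $e'=s(y)^2-\lambda\rho(y)^2$. Then*
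$$e'+\kappa\rho(y)^2\le q(q-2h\kappa)e+\kappa q^2\rho(x)^2.$$

*Proof.* i) Lemma 2.1 gives

$$\rho(x)^2-\langle R(x),R(y)\rangle\le h\langle G(x),d\rangle,\qquad\rho(y)^2-\langle R(x),R(y)\rangle\le-h\langle R(y),Ad\rangle.$$

Multiply the first inequality by $r=h-1$, add the second, and use (3.2). With $w=R(x)-Ad$, we obtain

$$\rho(y)^2\le h\langle R(y),w\rangle+r^2\rho(x)^2-rh\big(\rho(x)^2-\pi\big). \tag{3.3}$$

The vector $\nu=d-G(x)=B^2d-A^*w$ is an outward normal to $D$ at $y$. Moreover, $\|w\|^2+\|Bd\|^2=\rho(x)^2-\pi$. By Lemma 2.2,

$$\begin{aligned}s(y)^2\le\|G(y)+a\nu\|^2&\le\|R(y)-aw\|^2+a^2\|Bd\|^2\\&=\rho(y)^2-2a\langle R(y),w\rangle+a^2\big(\rho(x)^2-\pi\big).\end{aligned}$$

Inserting this bound on $\langle R(y),w\rangle$ into (3.3) proves i).

ii) If $h<1$, replace $(A,K,h,\lambda,\kappa)$ by $(\sqrt hA,\sqrt hK,1,h\lambda,h\kappa)$. This leaves $y$, $q$, and $r$ unchanged and multiplies both sides of the claim by $h^2$. So we may assume that $h\ge1$. Then $1-\lambda=(q+r)/h$, and hence

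$$\rho(x)^2-\pi=\frac{q+r}h\rho(x)^2-e,\qquad\rho(y)^2-s(y)^2=\frac{q+r}h\rho(y)^2-e'.$$

Take $a=q$ in i) and multiply by $2q/h$. With $\kappa^*=(q-r)/h$, the result is

$$e'+\kappa^*\rho(y)^2\le q(q-2h\kappa^*)e+\kappa^*q^2\rho(x)^2. \tag{3.4}$$

Next, Lemma 2.1 and (3.2) give $\rho(x)\rho(y)\ge\rho(x)^2-h\pi=q\rho(x)^2-he$. Thus

$$\rho(y)^2\ge2q\rho(x)\rho(y)-q^2\rho(x)^2\ge q^2\rho(x)^2-2hqe.$$

Subtracting $\kappa^*-\kappa\ge0$ times this inequality from (3.4) proves ii). $\square$

Now take $x_0\in D$ and $x_i=P_D(x_{i-1}-h_iG(x_{i-1}))$. Write $\rho_i=\rho(x_i)$, $s_i=s(x_i)$, and $E_i=E_{h_i}(x_{i-1},x_i)$. Put

$$\Pi_k(\xi)=\prod_{i=1}^k(1-h_i\xi),\qquad\Theta_k(\xi)=\frac{\Pi_k(\xi)^{-2}-1}{\xi},\qquad\Theta_0=0.$$

For $k\ge1$, the function $\Theta_k$ is a power series with positive coefficients, convergent for $|\xi|<1/\max_{i\le k}h_i$.

For the scalar equation $\sqrt\xi\,x=0$, one has $s_k^2=\xi\rho_k^2$ and $E_1+\dots+E_k=\Theta_k(\xi)\rho_k^2$. The next result says that suitable tangent lines of $\Theta_k$ remain lower bounds for all convex problems.

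**Proposition 3.2.** *Let $\lambda\ge0$. Suppose that $q_i:=1-h_i\lambda>0$ and $h_i-1\le q_i/(2+q_i)$ for $i=1,\dots,k$. Then*

$$\sum_{i=1}^kE_i\ge\Theta_k(\lambda)\rho_k^2+\Theta_k'(\lambda)\big(s_k^2-\lambda\rho_k^2\big).$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $h=h_k$ and $q=q_k$, and let $r,\pi,e,e'$ refer to the step from $x_{k-1}$ to $x_k$. Differentiating the identity $(1-h\xi)^2\Theta_k=\Theta_{k-1}+2h-h^2\xi$, we find that, at $\xi=\lambda$,

$$q^2\Theta_k=\Theta_{k-1}+h(1+q),\qquad q^2\Theta_k'-2hq\Theta_k=\Theta_{k-1}'-h^2. \tag{3.5}$$

Put $\kappa=\Theta_k/\Theta_k'$. Since $\Theta_{k-1}\ge0$ and $\Theta_{k-1}'\ge0$,

$$\frac1\kappa=\frac{2h}q+\frac{\Theta_{k-1}'-h^2}{q^2\Theta_k}\ge\frac{2h}q-\frac h{1+q}=\frac{h(2+q)}{q(1+q)}.$$

Thus $h\kappa\le q-q/(2+q)\le q-r$. The induction hypothesis, (3.2), and (3.5) give

$$\begin{aligned}\sum_{i=1}^kE_i&\ge\big[\Theta_{k-1}+h(1+q)\big]\rho_{k-1}^2+\big(\Theta_{k-1}'-h^2\big)e\\&=\Theta_k'\big[\kappa q^2\rho_{k-1}^2+q(q-2h\kappa)e\big].\end{aligned}$$

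By Proposition 3.1 ii), the last expression is at least $\Theta_k'e'+\Theta_k\rho_k^2$. $\square$

We call a block $(h_1,\dots,h_k,\beta)$ of positive numbers, with $k\ge0$, *admissible* if it passes the test (1.6) and one of the following holds:

- a) $h_1,\dots,h_k\le h^*$;
- b) $k=1$ and $h^*<h_1<2$.

A *compact family* of blocks is a finite union of compact sets, each consisting of blocks of a fixed length.

**Proposition 3.3.** *For every compact family of admissible blocks, there is $c>0$ such that each block of the family, with $h_{k+1}=\beta$, and each $x_0\in D$ satisfy*

$$\sum_{i=1}^{k+1}E_i\ge c\rho_0^2.$$

*Proof.* Put $\Delta=E_1+\dots+E_k$ and $Z(\beta)=\Delta+2\beta\rho_k^2-\beta^2s_k^2$. By (3.2), the sum to be estimated is at least $Z(\beta)$, and $E_i\ge h_i(2-h_i)\rho_{i-1}^2\ge0$ for $i\le k$. For $0<\theta\le1$, we have

$$Z(\beta)=\theta^2Z(\beta/\theta)+(1-\theta^2)\Delta+2(1-\theta)\beta\rho_k^2. \tag{3.6}$$

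We first prove that $Z(\beta)\ge0$ for every admissible block. For $k=0$ this is clear, because the test then means that $\beta<2$.

*Case a), with $k\ge1$.* On the interval $[0,1]\cap[0,1/\max_{i\le k}h_i)$, consider

$$W(\xi)=\Theta_k(\xi)+2\beta-\beta^2\xi,\qquad\xi W(\xi)=\Pi_k(\xi)^{-2}-(1-\beta\xi)^2. \tag{3.7}$$

We have $W(0)>0$, and (1.6) shows that $W>0$ on the rest of the interval. If the right endpoint is excluded, then $W$ tends to $+\infty$ there. Hence $W$ attains its minimum at some point $\lambda$.

We check that Proposition 3.2 applies at $\lambda$. If $\lambda=1$, then $h_i<1$ for all $i\le k$, and there is nothing to check. Otherwise it suffices to show that $q_i\ge\sqrt2-1$, since then

$$\frac{q_i}{2+q_i}\ge3-2\sqrt2=h^*-1.$$

This is clear if $\lambda=0$, so let $0<\lambda<1$. Then $W'(\lambda)=0$. With $\Pi=\Pi_k(\lambda)$, differentiating the second identity in (3.7) gives

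$$2\Pi^{-2}\sum_{i=1}^k\frac{1-q_i}{q_i}=\Pi^{-2}-1+(\beta\lambda)^2.$$

By (1.6), $\beta\lambda<1+\Pi^{-1}$. It follows that $\sum_i(1-q_i)/q_i<1+\Pi$. Since $\Pi\le q_i$, we get $1/q_i-1<1+q_i$, that is, $q_i>\sqrt2-1$.

Proposition 3.2 now yields

$$Z(\beta)\ge W(\lambda)\rho_k^2+W'(\lambda)\big(s_k^2-\lambda\rho_k^2\big).$$

The last term is nonnegative, because $0\le s_k^2\le\rho_k^2$, while $W'(\lambda)$ is $\ge0$, $=0$, or $\le0$ according as $\lambda=0$, $0<\lambda<1$, or $\lambda=1$. Thus $Z(\beta)\ge0$.

*Case b).* Let $h=h_1$ and $r=h-1\in(3-2\sqrt2,1)$. The test at $\xi=1$ gives $\beta<\beta_0:=h/r$. By (3.6), it suffices to show that $Z(\beta_0)\ge0$. We have

$$Z(\beta_0)=(1-r^2)\rho_0^2+h^2(\rho_0^2-\pi)-\frac{1-r^2}{r^2}\rho_1^2+\frac{h^2}{r^2}(\rho_1^2-s_1^2).$$

Bound the third term by Proposition 3.1 i) with $a=(1-r)/2$. This leaves

$$Z(\beta_0)\ge\frac{h^2}{4r^2}(6r-r^2-1)(\rho_0^2-\pi)\ge0.$$

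Finally, (1.6) says that the polynomial $(1-p_{\mathbf h}(\xi)^2)/\xi$ is positive on $[0,1]$, which is an open condition. By compactness, there is $\theta<1$ such that every block of the family remains admissible when $\beta$ is replaced by $\beta/\theta$. Then (3.6) gives $Z(\beta)\ge(1-\theta^2)h_1(2-h_1)\rho_0^2$ if $k\ge1$, and $Z(\beta)\ge2(1-\theta)\beta\rho_0^2$ if $k=0$. These coefficients are bounded away from zero on the family. $\square$

**Theorem 3.1.** *Let $\{h_n\}$ be a concatenation of blocks from a compact family of admissible blocks. Let $U$ be Lipschitz and strongly monotone, and let $\{t_n\}$ satisfy (1.5). Then, for every $u_0\in H$, the sequence (2.3) converges strongly to the solution $u^*\in\Omega$ of (1.4).*

*Proof.* Let the $j$th block occupy the indices $n_j\le n<n_{j+1}$. Put

$$v_j=u_{n_j},\qquad\tau_j=\sum_{n_j\le n<n_{j+1}}h_nt_n,\qquad M_j=1+\|v_j-u^*\|.$$

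Then $\tau_j\to0$, $\sum_j\tau_j=\infty$, and $\rho(v_j)\le M_j$. We consider only large $j$, so that $v_j\in D$ and $\tau_j\le1$. All constants below are independent of $j$.

Let $x_n$, $n_j\le n\le n_{j+1}$, be the unregularized iterates starting from $v_j$. Within the block,

$$\|x_{n+1}-v_j\|\le(1+h_n)\|x_n-v_j\|+h_n\rho(v_j),$$

$$\|u_{n+1}-x_{n+1}\|\le(1+h_n)\|u_n-x_n\|+h_nt_n\|U(u_n)\|.$$

The steps and block lengths are bounded, and $U$ is Lipschitz. Hence

$$\|x_n-v_j\|=O(\rho(v_j)),\qquad\|u_n-x_n\|=O(\tau_jM_j). \tag{3.8}$$

The quantity $E_h(x,y)$ is a quadratic form in $(\rho(x),G(x),x-y)$. At $(x_n,x_{n+1})$ this triple is $O(\rho(v_j))$, and it changes by $O(\tau_jM_j)$ on passing to $(u_n,u_{n+1})$. With $\omega_j=M_j(\rho(v_j)+\tau_jM_j)$, it follows that

$$E_{h_n}(u_n,u_{n+1})=E_{h_n}(x_n,x_{n+1})+O(\tau_j\omega_j).$$

Also by (3.8),

$$\langle U(u_n),u_{n+1}-u^*\rangle=\langle U(v_j),v_j-u^*\rangle+O(\omega_j).$$

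Put $a_j=\|v_j-u^*\|^2$. Sum (3.1) over the block, apply Proposition 3.3, and absorb the term of order $\tau_jM_j\rho(v_j)$ by Young's inequality. For some constant $c_1$, we obtain

$$a_{j+1}\le a_j-\frac c2\rho(v_j)^2-2\tau_j\langle U(v_j),v_j-u^*\rangle+c_1\tau_j^2M_j^2.$$

Let $\eta$ be the modulus of strong monotonicity of $U$. Since $M_j^2\le2+2a_j$, for large $j$ we have

$$a_{j+1}\le(1-\eta\tau_j)a_j+\tau_j\zeta_j,\qquad\zeta_j=2\langle U(u^*),u^*-v_j\rangle+2c_1\tau_j-\frac{c\rho(v_j)^2}{2\tau_j}. \tag{3.9}$$

As $\zeta_j\le\eta a_j/2+O(1)$, the sequence $\{v_j\}$ is bounded.

Suppose that $\zeta_j$ stays above a positive number along a subsequence. Along it, $\rho(v_j)^2=O(\tau_j)\to0$, and we may assume that $v_j\rightharpoonup z$. Then $z\in D$ and $\rho(z)=0$, so $z\in\Omega$. By (1.4), the upper limit of $\zeta_j$ along this subsequence is at most $2\langle U(u^*),u^*-z\rangle\le0$, a contradiction.

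Thus $\limsup_j\zeta_j\le0$, and Lemma 2.3 applied to (3.9) gives $v_j\to u^*$. By (3.8), the whole sequence converges to $u^*$. $\square$

**Theorem 3.2.** *Let $\varepsilon_n=\gamma_Fh_n$, where $\{h_n\}$ repeats a block $\mathbf h$ of $N$ positive numbers. Suppose that $N\le2$ or that at most one entry of $\mathbf h$ exceeds $h^*$. The following are equivalent.*

- i) *For every consistent Problem (1.2), every Lipschitz and strongly monotone $U$, every $\{t_n\}$ satisfying (1.5), and every $u_0$, the sequence (1.3) converges strongly to $u^*$.*
- ii) *The same holds whenever $m=1$, $H=H_1=\mathbb R$, $U=I$, and $C$ and $Q_1$ are linear subspaces.*
- iii) *The block $\mathbf h$ passes the linear test (1.6).*

*Proof.* Assume iii). After discarding finitely many iterations, we may suppose that the block ends with its largest entry. If $N=2$, then the other entry is below 2, since $|p_{\mathbf h}(1)|<1$. So the block is admissible, and Theorem 3.1 gives i). Clearly i) implies ii).

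Now suppose that $|p_{\mathbf h}(\lambda)|\ge1$ for some $\lambda\in(0,1]$. Let $Q_1=\{0\}$. If $\lambda<1$, take $C=\mathbb R$ and $T_1=\sqrt{\lambda/(1-\lambda)}$. If $\lambda=1$, take $C=\{0\}$ and $T_1=1$. In both cases $\Omega=\{0\}$ and

$$u_{n+1}=[1-h_n(\lambda+\gamma_Ft_n)]u_n.$$

No factor of $p_{\mathbf h}(\lambda)$ vanishes, and $h_l\lambda\ge2$ for some $l$. Let $\delta_j=1/(j+j_0)$. In the $j$th period, take $\gamma_Ft_n=\delta_j$ at position $l$ and $\gamma_Ft_n=\delta_j^2$ elsewhere. For large $j_0$, condition (1.5) holds, and the $j$th period multiplies $|u_n|$ by

$$|p_{\mathbf h}(\lambda)|\Big(1+\frac{h_l\delta_j}{h_l\lambda-1}+O(\delta_j^2)\Big)\ge1.$$

Hence ii) fails. $\square$

**Corollary 3.1.** *Let the steps of (1.3) alternate between $\alpha\gamma_F$ and $\beta\gamma_F$, where $0<\alpha\le\beta$. Then statement i) of Theorem 3.2 holds if and only if $\alpha<2$ and*

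$$\beta<\begin{cases}(2-\alpha)/(1-\alpha)&\text{if }\alpha\le2-\sqrt2,\\(3+2\sqrt2)\alpha&\text{if }2-\sqrt2\le\alpha\le4-2\sqrt2,\\\alpha/(\alpha-1)&\text{if }4-2\sqrt2\le\alpha<2.\end{cases}$$

*The supremum of $(\alpha+\beta)/2$ over this region is $4$. It is approached at $(4-2\sqrt2,\,4+2\sqrt2)$.*

*Proof.* The test forces $\alpha<2$. It then says that $\beta<(1+|1-\alpha\xi|^{-1})/\xi$ for all $\xi\in(0,1]$ with $\alpha\xi\neq1$. On $(0,1/\alpha)$ the right side decreases to its minimum $(3+2\sqrt2)\alpha$, attained at $\alpha\xi=2-\sqrt2$, and then increases. For $\xi>1/\alpha$ it equals $\alpha/(\alpha\xi-1)$, which decreases. This gives the three cases. On the upper boundary, $\alpha+\beta$ increases up to $\alpha=h^*$ and decreases afterwards. $\square$

**Remark 3.1.** Blocks of length one in Theorem 3.1 recover [13, Theorem 3.3]. If $t_n\equiv0$, then (3.1) and Proposition 3.3 show that $\{v_j\}$ is Fejér monotone with respect to $\Omega$ and that $\rho(v_j)\to0$. By Opial's lemma and (3.8), the iterates converge weakly to a point of $\Omega$. Thus the same steps are valid for the CQ algorithm and, with $A=I$, for the relaxed alternating projections $u_{n+1}=P_D(u_n+h_n(P_Ku_n-u_n))$.

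## 4. SHARPNESS OF THE CONSTANT

**Theorem 4.1.** *Let $h^*<\alpha\le5/4$. There exist $\delta\in(0,1/2)$, $\beta'>0$, $\bar t>0$, and a consistent Problem (1.2) with $H=C=\mathbb R^2$, $m=1$, and $Q_1$ a polyhedral cone in $\mathbb R^3$, such that:*

- i) *the block $(\alpha,\delta,\beta')$ passes the linear test;*
- ii) *if $U=I$, the steps repeat $\gamma_F(\alpha,\delta,\beta')$, and $\{t_n\}\subset[0,\bar t\,]$, then (1.3) is unbounded for some $u_0$.*

*Proof.* **Step 1: a block on the boundary of the test.** Put $r=\alpha-1$. For $\delta\in[0,1/2]$, let

$$\beta=1+\frac1{r(1-\delta)},\qquad p(\xi)=(1-\alpha\xi)(1-\delta\xi)(1-\beta\xi),$$

so that $p(1)=1$. If $\delta=0$, then $p\ge-(1-r)^2/(4r)>-1$, because $\alpha>h^*$. If $\delta=1/2$, then $\beta\ge9$ and $p(2/5)\le-26/25$. By continuity, we can fix $\delta\in(0,1/2)$ such that

$$\min_{[0,1]}p=p(\lambda)=-1\quad\text{for some }\lambda\in(1/\beta,1/\alpha).$$

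The function $\phi(\xi)=(\beta\xi-1)(1-\delta\xi)$ is nonnegative and strictly increasing on $[1/\beta,1]$. Hence $p$ increases from $0$ to $1$ on $[1/\alpha,1]$, and $|p|\le1$ on $[0,1]$.

For $0<\beta'<\beta$, the polynomial of $(\alpha,\delta,\beta')$ is a proper convex combination of $p$ and $(1-\alpha\xi)(1-\delta\xi)$. The latter has modulus below 1 on $(0,1]$. Thus every such block satisfies i).

**Step 2: an expanding orbit.** Put $q=1-\alpha\lambda$ and $b_0=r/(\lambda q)$. For $b$ near $b_0$, define

$$\Lambda=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad\Lambda_b=\frac\lambda{1+\lambda b^2}\begin{pmatrix}1&-b\\-b&b^2\end{pmatrix},\qquad S_b=(I-\beta\Lambda)(I-\delta\Lambda_b)(I-\alpha\Lambda).$$

Starting from $z_0=(1,1)$, the three factors produce

$$z_1=(q,-r),\qquad z_2=z_1-\delta\Lambda_bz_1,\qquad z_3=S_bz_0.$$

At $b=b_0$, direct computation gives

$$\Lambda_bz_1=\Lambda z_1,\qquad z_3=(-1,1),\qquad\frac d{db}\Lambda_bz_1=-\frac\lambda{1+\lambda b_0^2}(r,q).$$

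Consequently, at $b=b_0$,

$$\frac d{db}\|z_3\|^2=\frac{2\delta\lambda qr}{1+\lambda b_0^2}\big[(\beta\lambda-1)\phi(\lambda)-(\beta-1)\phi(1)\big]<0.$$

From now on, $b<b_0$ is sufficiently close to $b_0$. Then $\mu:=\|z_3\|/\|z_0\|>1$. Let $J$ be the orthogonal reflection with $Jz_3=\mu z_0$. As $b\uparrow b_0$, we have $\mu\to1$ and $J\to\operatorname{diag}(-1,1)$.

The nonzero eigenvalue $\ell$ of $\Lambda_b$ is below 1, and $|p(\lambda)p(1)|=1$. Hence the matrix $L=JS_b$ satisfies

$$Lz_0=\mu z_0,\qquad|\det L|=\frac{1-\delta\ell}{(1-\delta\lambda)(1-\delta)}>\frac1{1-\delta\lambda}>\mu^2. \tag{4.1}$$

**Step 3: the cone.** For $y=(y_1,y_2)$, let

$$\psi(y)=\sqrt{\frac\lambda{1-\lambda}}\,\max\Big\{y_1+\frac2\lambda y_2,\ y_1-by_2\Big\},\qquad\sigma(y)=\max\{0,\psi(y),\psi(Jy)\}.$$

Let $Q_1\subset\mathbb R^3$ be the epigraph of $\sigma$, and put

$$f(x)=\tfrac12\operatorname{dist}((x,0),Q_1)^2=\min_y\tfrac12\big(\|x-y\|^2+\sigma(y)^2\big).$$

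Then $f\circ J=f$. Also $\nabla f(x)=x-y$, where $y$ is characterized by $x-y\in\sigma(y)\partial\sigma(y)$.

There is an open sector $\Gamma$ around the positive first axis, independent of $b$, on which $\psi>0>\psi\circ J$. On $\Gamma$ we have $\sigma=\psi$, and the characterization gives two formulas.

- a) If $x=(x_1,x_2)$ has $x_1>0$ and $-b<x_2/(\lambda x_1)<2/\lambda$, then $y=((1-\lambda)x_1,0)$ and $\nabla f(x)=\Lambda x$.
- b) If $x-\Lambda_bx$ lies in $\Gamma$ and has negative second coordinate, then $\nabla f(x)=\Lambda_bx$.

Formula a) applies to $z_0$. It also applies to $z_2$, for which the ratio in a) tends to $-b_0(1-\delta)/(1-\delta\lambda)\in(-b_0,0)$ as $b\uparrow b_0$. Formula b) applies to $z_1$, because $z_1-\Lambda_bz_1$ tends to $((1-\lambda)q,0)$ and has second coordinate $(b\lambda q-r)/(1+\lambda b^2)<0$.

Fix such a $b$. The conditions in a) and b) are open. Therefore the three gradient steps on $f$ with sizes $\alpha,\delta,\beta$ coincide with $S_b$ on a sector around $z_0$.

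**Step 4: regularization.** The map $x\mapsto Lx/\|Lx\|$ of the unit circle fixes $z_0/\|z_0\|$. By (4.1), its derivative there has modulus $|\det L|/\mu^2>1$. Hence there are $\mu_1>1$ and a short closed arc $\mathcal A$ around this point, contained in the sector of Step 3, with two properties:

- $\|Lx\|>\mu_1$ and $\langle Lx,z_0\rangle>0$ for all $x\in\mathcal A$;
- the normalized images of the endpoints of $\mathcal A$ lie outside $\mathcal A$, on opposite sides.

Both properties persist under uniformly small perturbations of $L$ on $\mathcal A$.

Take $T_1x=\omega(x,0)$ with $\omega>0$. Then $0\in\Omega$ and $\gamma_FF=\frac{\omega^2}{1+\omega^2}\nabla f$. Let $V_j$ be the map that performs the $j$th period of (1.3). It is continuous and positively homogeneous, and it commutes with $J$.

Choose $\omega$ large, $\beta'<\beta$ close to $\beta$, and $\bar t$ small. Then all the maps $L_j=JV_j$ have the two properties above. By the intermediate value theorem, the normalized image of $\mathcal A$ under each $L_j$ contains $\mathcal A$. So the sets of points of $\mathcal A$ whose first $j$ normalized iterates stay in $\mathcal A$ are nonempty, compact, and nested. For $u_0$ in their intersection,

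$$\|u_{3j}\|=\|L_{j-1}\cdots L_0u_0\|\ge\mu_1^j\to\infty.\qquad\square$$

## 5. EXAMPLES

**Example 5.1.** Let the block consist of $k\ge1$ unit steps followed by a step $\beta>1$. The maximum of $(\beta\xi-1)(1-\xi)^k$ on $[0,1]$ is attained at $\xi=(\beta+k)/((k+1)\beta)$. By Theorem 3.2, method (1.3) converges for all data if and only if

$$k^k(\beta-1)^{k+1}<(k+1)^{k+1}\beta^k.$$

The threshold $\beta_k$ is $3+2\sqrt2$ for $k=1$. As $k\to\infty$, the ratio $\beta_k/k$ tends to the root $c\approx3.591$ of $c\log c=c+1$.

**Example 5.2.** Let $f$ be the Huber function on $\mathbb R$, given by $f'(x)=\max\{-1,\min\{1,x\}\}$. It is convex, and $f'$ is 1-Lipschitz. Consider gradient descent with the block $(h_1,\dots,h_k,\beta)$, and put $S=h_1+\dots+h_k$.

If $\beta\ge S+2$, then the first $k$ steps take $(\beta+S)/2$ to $(\beta-S)/2\ge1$, and the last step takes this point to $-(\beta+S)/2$. The method therefore cycles.

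For general smooth convex functions, Example 5.1 would thus require $\beta<k+2$. Alternating steps would require both $\beta<\alpha+2$ and $\alpha\beta<\alpha+\beta$, which force $(\alpha+\beta)/2<1+\sqrt2$.

**Example 5.3.** For larger intermediate steps, the linear test already fails on the line. The block $(1,2,10)$ passes (1.6). Indeed:

- $0\le p_{\mathbf h}<1$ on $(0,0.1]$;
- $|p_{\mathbf h}|\le0.72$ on $[0.1,0.5]$ and on $[0.9,1]$;
- $0\le p_{\mathbf h}(\xi)\le(10\xi-1)/8<1$ on $[0.5,0.9)$.

Take $C=[0,\infty)$, $T_1=\sqrt3$, and $Q_1=\{0\}$. Then $\gamma_FF(u)=3u/4$ for $u\ge0$, and $\gamma_FF(u)=u$ for $u\le0$. Without regularization, one period acts on $u>0$ by

$$u\mapsto u/4\mapsto-u/8\mapsto9u/8.$$

With $U=I$ and uniformly small $t_n$, the iterates therefore diverge geometrically from every $u_0>0$.

We do not know an exact criterion for periods $N\ge3$ with two or more steps above $h^*$. Theorem 4.1 shows that it cannot be the linear test.
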